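# A Converse Taylor Theorem for Non-smooth Functions with Piecewise Affine Point-Based Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-type proximal point method for $0\in q(x)+Q(x)$ replaces a Lipschitz function $q$ by a point-based approximation. We ask whether $q$ must be piecewise smooth when all the approximating models are piecewise affine with at most $N$ pieces. Let $q$ map an open convex subset of a real Hilbert space into $\mathbb R^m$. Under Robinson's definition of point-based approximation, $q$ is a selection of finitely many $C^{1,1}$ functions, and their number is bounded in terms of $N$ alone. Under the weaker definition used for the Gauss-type method, $q$ is locally such a selection when $N\le2$ and the domain is finite-dimensional. This fails for $N=3$ on the line and for $N=2$ in $\ell_2$. We also characterize the piecewise $C^{1,1}$ functions on open subsets of $\mathbb R^n$ by $N$-fold Taylor expansions of their values and derivatives. For $N\ge2$, the worst-case number of smooth pieces in this characterization lies between $2^{N-2}(n+2)/3$ and $2^{N-1}((N-1)n+1)$. A numerical example separates the Gauss-type method from Newton's method.

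## Keywords

Non-smooth generalized equation, Point-based approximation, Piecewise smooth function, Whitney extension, Gauss-type proximal point method.

## 1. Introduction

This paper concerns the single-valued part of the generalized equation

$$0\in q(x)+Q(x),\tag{1}$$

where $q:U\subseteq X\to Y$ is Lipschitz but need not be differentiable, and $Q$ is set-valued.

To extend Newton's method to such functions, Robinson [1] introduced the point-based approximation (PBA). It is a family of models $A(x,\cdot)$ that approximate $q$ with quadratic error, such that $A(x,\cdot)-A(u,\cdot)$ has a Lipschitz constant of order $\|x-u\|$. In [2] the last requirement is relaxed to a fixed Lipschitz constant $2\xi$, and the following Gauss-type proximal point algorithm is studied. Put
$$D(x)=\{d: x+d\in U,\ 0\in A(x,x+d)+Q(x+d)\}.$$

**Algorithm 1** (G-PPA)

Step-1: Fix $\eta\ge1$ and $x_0\in U$, and set $k=0$.

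Step-2: Stop if $0\in D(x_k)$.

Step-3: Otherwise take $d_k\in D(x_k)$ with $\|d_k\|\le\eta\,\mathrm{dist}(0,D(x_k))$.

Step-4: Set $x_{k+1}=x_k+d_k$, increase $k$ by one and go to Step-2.

Every $q$ has the useless PBA $A(x,u)=q(u)$, so the hypothesis has content only when the models are required to be simple. A natural requirement is that they be piecewise affine with boundedly many pieces. For polyhedral $Q$ in finite dimensions, $D(x_k)$ is then described, within $U-x_k$, by finitely many linear systems. This leads to our question:

*Must a function with such a PBA be piecewise smooth?*

A positive answer would place $q$ in a class that already has a calculus [3] and a Newton method [4].

Earlier work goes in the other direction. Griewank [5] constructed piecewise affine models with quadratic error for compositions of smooth functions and absolute values. Radons, Lehmann, Streubel and Griewank [6] studied the nearest-root iteration for these models. The converse for a single affine piece is classical and belongs to the extension theory of Whitney, Glaeser and Wells; see [7, 8]. With several pieces, one must assemble unlabelled affine functions at different base points into finitely many smooth functions. Lipschitz multiple-valued functions can be split locally where their values are well separated [9]. Here, however, pieces may merge, appear and disappear at all scales, and finiteness is the main difficulty.

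For $Y=\mathbb R^m$ and open convex $U$ we obtain the following answer.

| Definition of PBA | Affine pieces | Space $X$ | Is $q$ locally piecewise $C^{1,1}$? |
|---|---|---|---|
| Robinson [1] | any fixed $N$ | real Hilbert | Yes (Theorem 2) |
| Relaxed [2] | $N\le2$ | $\mathbb R^n$ | Yes (Theorem 3) |
| Relaxed [2] | $N\ge3$ | $\mathbb R$ | Not always (Theorem 4) |
| Relaxed [2] | $N=2$ | $\ell_2$ | Not always (Theorem 4) |

Theorem 1 identifies the missing condition in $\mathbb R^n$. A Lipschitz function is piecewise $C^{1,1}$ exactly when, at each base point, boundedly many affine functions approximate both its values and its derivatives with uniform Taylor estimates. We know of no earlier converse of this kind for more than one piece.

## 2. Notations and Preliminaries

Throughout, $X$ is a real Hilbert space, $Y=\mathbb R^m$, $U\subseteq X$ is open and convex, and $q:U\to Y$ is Lipschitz. Affine maps are continuous, hyperplanes are closed, and derivatives are Fréchet derivatives. We write $\mathbb B_r(x)$ for a closed ball, $\ell'$ for the linear part of an affine map $\ell$, and
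$$T_ug=g(u)+g'(u)(\cdot-u).$$
A $C^{1,1}$ map is a map $X\to Y$ with a globally Lipschitz derivative.

**Definition 1: Selection.** The map $q$ is a *selection* of $g_1,\dots,g_M$ on $V$ if $q(u)\in\{g_1(u),\dots,g_M(u)\}$ for all $u\in V$. It is *piecewise $C^{1,1}$* on $V$ if it is a selection there of finitely many $C^{1,1}$ maps.

**Definition 2: Point-based Approximation.** For $A:U\times U\to Y$ write $A_x=A(x,\cdot)$. Consider the following conditions, for constants $c,\xi>0$ and all $x,u\in U$:

(a) $\|q(u)-A_x(u)\|\le\frac c2\|u-x\|^2$;

(b) $A_x-A_u$ is Lipschitz on $U$ with constant $2\xi$;

(b′) $A_x-A_u$ is Lipschitz on $U$ with constant $c\|x-u\|$.

We call $A$ a *PBA* if (a) and (b) hold, and a *Robinson PBA* if (a) and (b′) hold. It has *$N$ pieces* if each $A_x$ is a continuous selection of a set $\mathcal L(x)$ of at most $N$ affine maps.

On bounded $U$, (b′) implies (b). In [2] one also has $c=\xi+\nu$, where $\nu$ is a Lipschitz constant of $q$. This can be arranged by enlarging $c$ or $\xi$.

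**Definition 3: $N$-fold Taylor Expansion.** Let $V\subseteq U$ be open. Sets $\mathcal L(x)$, $x\in V$, of at most $N$ affine maps form an *$N$-fold Taylor expansion* of $q$ on $V$, with constant $K>0$, if the following holds. For every $x\in V$ and every $u\in V$ at which $q$ is differentiable, some $\ell\in\mathcal L(x)$ satisfies

$$\|q(u)-\ell(u)\|\le K\|u-x\|^2,\qquad \|q'(u)-\ell'\|\le K\|u-x\|.\tag{2}$$

The first lemma is the $C^{1,1}$ extension theorem in Hilbert spaces [7, 8], applied to each coordinate.

**Lemma 1:** Let $E\subseteq X$, and let $J_u$, $u\in E$, be affine maps such that
$$\|J_u(v)-J_v(v)\|\le K\|u-v\|^2,\qquad \|J_u'-J_v'\|\le K\|u-v\|\qquad(u,v\in E).$$
Then there is a $C^{1,1}$ map $g$ with $T_ug=J_u$ for all $u\in E$ and $\mathrm{Lip}(g')\le C(m)K$.

The next fact is standard; compare [3].

**Lemma 2:** If $q$ is differentiable at $u$ and is a selection of $C^1$ maps $g_1,\dots,g_M$ near $u$, then $T_uq=T_ug_i$ for some $i$.

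**Proof:** For each $h\in X$, some $g_i$ agrees with $q$ at $u+th$ along a sequence $t\downarrow0$. Then $g_i(u)=q(u)$ and $g_i'(u)h=q'(u)h$. Since $X$ is not a finite union of proper subspaces, one index works for every $h$. ∎

We also use two classical theorems. By the de Bruijn–Erdős theorem [10], a graph is $M$-colourable if all its finite subgraphs are. By the Lusternik–Schnirelmann theorem [11], if $k+1$ closed sets cover the sphere $S^k$, then one of them contains two antipodal points.

## 3. Structure Analysis of the PBA

We begin with two colouring lemmas. The induction in the first was suggested by the colouring of graphs of bounded twin-width [12]. The shifted grids in the second are a familiar device; see [13].

**Lemma 3:** Let $(E,\tau)$ be a finite ultrametric space, $(Z,\rho)$ a metric space and $J:E\to Z$. Suppose that for each $x\in E$ there is a set $F(x)\subseteq Z$ of at most $N$ points with
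$$\rho(Ju,F(x))\le\tau(u,x)\qquad\text{for all }u\in E.$$
Then $E$ can be coloured with $2^{N-1}$ colours so that $J$ is $4$-Lipschitz on each colour class.

**Proof:** If $N=1$, then $F(x)=\{Jx\}$ and $J$ is $1$-Lipschitz. Let $N\ge2$ and argue by induction.

Call a pair $v,w$ *bad* if $\rho(Jv,Jw)>4\tau(v,w)$, and associate with it the ball $\{u:\tau(u,v)\le\tau(v,w)\}$. Ultrametric balls are nested or disjoint. Hence the maximal associated balls are disjoint, and each bad pair lies in one of them. It suffices to colour each maximal ball separately.

Let $B$ be such a ball, associated with $v,w$. Its diameter is $t=\tau(v,w)$. Since the pair is bad, $B$ is covered by
$$B_v=\{u\in B:\rho(Ju,Jv)>2t\},\qquad B_w=\{u\in B:\rho(Ju,Jw)>2t\}.$$
For $x\in B_v$, take $z\in F(x)$ with $\rho(Jv,z)\le t$. Every $u\in B_v$ satisfies $\rho(Ju,z)>t\ge\tau(u,x)$. Thus $z$ can be deleted from $F(x)$, and $B_v$ satisfies the hypothesis with $N-1$. The same holds for $B_w$. Colour $B_v$ and $B\setminus B_v$ with disjoint sets of $2^{N-2}$ colours. ∎

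**Lemma 4:** Let $E\subseteq\mathbb R^n$, let $(Z,\rho)$ be a metric space and let $J:E\to Z$. Suppose that for each $x\in E$ there is a set $F(x)\subseteq Z$ of at most $N$ points with
$$\rho(Ju,F(x))\le\|u-x\|_\infty\qquad\text{for all }u\in E.$$
Put $R=(N-1)n+1$ and $\Lambda=12R(R+1)$. Then $E$ is a union of $2^{N-1}R$ sets, on each of which $J$ is $(\Lambda+1)$-Lipschitz for $\|\cdot\|_\infty$.

**Proof:** We must colour the graph whose edges are the pairs violating the Lipschitz estimate. By the de Bruijn–Erdős theorem we may assume that $E$ is finite. After a translation, $E\subseteq(0,\infty)^n$.

Put $b=R+1$. For $t\in\{0,\dots,R-1\}$ and $l\in\mathbb Z$, the level-$l$ cubes of grid $t$ are the half-open cubes cut out by the hyperplanes
$$u_i=b^l(j+t/R),\qquad j\in\mathbb Z,\quad 1\le i\le n.$$
The levels are nested because $b(j+t/R)=bj+t+t/R$. For large $l$, one cube contains $E$. For $u\ne x$, let $\tau_t(u,x)$ be the side of the smallest cube of grid $t$ containing both points. This defines an ultrametric with $\tau_t(u,x)\ge\|u-x\|_\infty$. Lemma 3 gives a colouring $\gamma_t$ of $(E,\tau_t)$.

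Given $x\in E$ and $s>0$, choose $l$ with $2Rs<b^l\le2Rbs$. In each coordinate, the level-$l$ hyperplanes of all the grids together have spacing $b^l/R>2s$, and each belongs to one grid. So at most $n$ grids cut $x+[-s,s]^n$ at level $l$. Every other grid satisfies

$$\tau_t(u,x)\le\Lambda s/6\qquad\text{whenever }\|u-x\|_\infty\le s.\tag{3}$$

Since $Jx\in F(x)$, there are at most $N-1$ positive numbers $s=\rho(Jx,z)/\Lambda$ with $z\in F(x)$. As $R>(N-1)n$, some grid $t(x)$ satisfies (3) for all of them. Give $x$ the colour $(t(x),\gamma_{t(x)}(x))$.

Let $x\ne u$ have the same colour, and put $t=t(x)$ and $d=\|u-x\|_\infty$. Choose $z\in F(x)$ with $\rho(Ju,z)\le d$, and put $\sigma=\rho(Jx,z)$. If $\sigma\ge\Lambda d$, then (3) gives $\tau_t(u,x)\le\sigma/6$, whence
$$0<\sigma\le\rho(Jx,Ju)+d\le5\tau_t(u,x)\le5\sigma/6.$$
This is impossible. Therefore $\rho(Jx,Ju)\le\sigma+d\le(\Lambda+1)d$. ∎

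We can now prove the converse Taylor theorem. The idea of reading Whitney's conditions as a Lipschitz condition in a metric space of jets is due to earlier work; see Shvartsman [14].

**Theorem 1:** Let $X=\mathbb R^n$ and let $V\subseteq U$ be open. If $q$ has an $N$-fold Taylor expansion on $V$ with constant $K$, then $q$ is a selection on $V$ of at most

$$2^{N-1}\big((N-1)n+1\big)\tag{4}$$

$C^{1,1}$ maps $g_i$, with $\mathrm{Lip}(g_i')\le C(N,n,m)K$. Conversely, if $q$ is a selection of $M$ maps of class $C^{1,1}$ on $V$, then it has an $M$-fold Taylor expansion on $V$.

**Proof:** The last assertion follows from Lemma 2 with $\mathcal L(x)=\{T_xg_1,\dots,T_xg_M\}$.

For the first, divide by $K$ so that $K=1$. On the set $Z$ of pairs $(u,\ell)$, with $u\in X$ and $\ell$ affine, define
$$\rho\big((u,\ell_1),(v,\ell_2)\big)=\max\Big\{\|u-v\|,\ \|\ell_1'-\ell_2'\|,\ \big\|(\ell_1-\ell_2)(\tfrac{u+v}2)\big\|^{1/2}\Big\}.$$
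To check the triangle inequality, let $(u,\ell_1),(v,\ell_2),(w,\ell_3)$ have consecutive distances $\alpha,\beta$. Then
$$\begin{aligned}(\ell_1-\ell_3)(\tfrac{u+w}2)={}&(\ell_1-\ell_2)(\tfrac{u+v}2)+(\ell_2-\ell_3)(\tfrac{v+w}2)\\&+\tfrac12(\ell_1'-\ell_2')(w-v)+\tfrac12(\ell_2'-\ell_3')(u-v).\end{aligned}$$
The norm of this vector is at most $\alpha^2+\beta^2+\alpha\beta\le(\alpha+\beta)^2$. So $\rho$ is a metric.

Let $E$ be the set of points of differentiability of $q$ in $V$. Put $Ju=(u,T_uq)$ and $F(x)=\{x\}\times\mathcal L(x)$. By (2),
$$\rho(Ju,F(x))\le2\|u-x\|\le2\sqrt n\,\|u-x\|_\infty.$$
Apply Lemma 4 to the metric $\rho/(2\sqrt n)$, and put $L=2\sqrt n(\Lambda+1)$. The number of resulting sets is (4), and on each of them
$$\|q'(u)-q'(v)\|\le L\|u-v\|,\qquad\|T_uq(v)-q(v)\|\le(L^2+L/2)\|u-v\|^2.$$
Lemma 1 gives a map $g_i$ agreeing with $q$ on the $i$-th set. The set where $q$ equals some $g_i$ is closed in $V$ and contains $E$. By Rademacher's theorem, it is all of $V$. ∎

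Under Robinson's condition the kinks of the models can fade but cannot move. This gives a bound independent of the dimension.

**Theorem 2:** Let $X$ be any real Hilbert space, and let $q$ have a Robinson PBA with $N$ pieces. Put $s=N(N-1)/2$. Then $q$ is a selection on $U$ of at most $(s+1)2^s$ maps $g_i$ of class $C^{1,1}$, with $\mathrm{Lip}(g_i')\le C(N,m)c$.

**Proof:** *Weights.* For each pair of distinct maps in $\mathcal L(u)$, choose a hyperplane containing their coincidence set. This gives a family $\mathcal H(u)$ of at most $s$ hyperplanes. They cut $U$ into finitely many open convex *cells*, whose union is dense. By continuity and connectedness, $A_u$ is affine on each cell.

Let $H$ be any hyperplane. Call a point of $H\cap U$ *regular* for $A_u$ if $A_u$ is affine on each side of $H$ near that point. Its *jump* is the norm of the difference of the two linear parts. Regular points are open and dense in $H\cap U$, and the jump is locally constant on them. Let $w_H(u)$ be the largest jump, or $0$ if $H$ misses $U$.

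We have $w_H(u)=0$ unless $H\in\mathcal H(u)$. Moreover, the largest jump of $A_u$ is attained at a point that is also regular for $A_v$. Hence (b′) gives

$$|w_H(u)-w_H(v)|\le2c\|u-v\|.\tag{5}$$

*Colours.* Fix a linear order on the set of all hyperplanes, and a positive side of each. For every $u$, choose a cell $C_u$ of $A_u$ whose closure contains $u$. Let $J_u$ be the affine map equal to $A_u$ on $C_u$. By (a), $J_u(u)=q(u)$.

At most $s$ weights at $u$ are positive. So some $\phi\in\{0,\dots,s\}$ differs modulo $s+1$ from $\lfloor\log_2w_H(u)\rfloor$ for all positive weights. Each positive weight then lies in one of the blocks
$$I_j=[\alpha_j,2^s\alpha_j),\qquad\alpha_j=2^{\phi+1+j(s+1)},\quad j\in\mathbb Z.$$
List the hyperplanes of positive weight by decreasing $j$, breaking ties by the fixed order. Record the side of each on which $C_u$ lies, and pad this word with plus signs to length $s$. The colour of $u$ consists of $\phi$ and this word. There are at most $(s+1)2^s$ colours.

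Let $u\ne v$ have the same colour, and put $d=\|u-v\|$. We claim that

$$w_H(u)>2^{s+2}cd\quad\Longrightarrow\quad C_u\text{ and }C_v\text{ lie on the same side of }H.\tag{6}$$

Indeed, if $w_H(u)\in I_j$, then $\alpha_j/2>2cd$. Each block $I_i$ with $i\ge j$ has distance at least $\alpha_j/2$ from $0$ and from all other blocks. By (5), a hyperplane has its weight in such a block at $u$ if and only if it does at $v$. Thus the two lists agree through block $j$. In particular $H$ occupies the same position in both, and equality of the words proves (6).

*Whitney's conditions.* Choose $u_1\in C_u$ and $v_1\in C_v$ arbitrarily close to $u$ and $v$. By avoiding finitely many hyperplanes in the choice of $v_1$, we ensure that $v_1$ lies in a cell of $A_u$, and that no point of $[u_1,v_1]$ lies on two members of $\mathcal H(u)$.

The segment crosses at most $s$ members of $\mathcal H(u)$. By (6), each crossing has jump at most $2^{s+2}cd$. With $\beta=s2^{s+2}$, it follows that $\|A_u'-J_u'\|\le\beta cd$ on every cell met by the segment. Condition (b′) near $v_1$ gives $\|J_v'-A_u'(v_1)\|\le cd$. Hence
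$$\|J_u'-J_v'\|\le(\beta+1)cd.$$
Integration along the segment gives $\|A_u(v_1)-J_u(v_1)\|\le\beta cd\|v_1-u_1\|$. Letting $u_1\to u$ and $v_1\to v$, and using (a), we obtain
$$\|J_v(v)-J_u(v)\|\le(\beta+\tfrac12)cd^2.$$
Now apply Lemma 1 to each colour class. ∎

For two pieces, condition (a) alone controls the derivatives.

**Theorem 3:** Let $X=\mathbb R^n$, and suppose that $A$ has two pieces and satisfies (a). If $\mathbb B_{3\delta}(\bar x)\subseteq U$, then $q$ is a selection of at most $2n+2$ maps of class $C^{1,1}$ on the interior $V$ of $\mathbb B_\delta(\bar x)$.

**Proof:** We verify (2) with $K=10c$. As in the preceding proof, each model is affine on both sides of some hyperplane.

Let $x,u\in V$, with $q$ differentiable at $u$, and put $J=T_uq$ and $r=\|u-x\|$. By (a), $T_uA_u=J$. Hence $A_u=J$ on the part of $U$ in some closed half-space containing $u$. In particular $J\in\mathcal L(u)$, which settles the case $r=0$.

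Let $r>0$. The intersection of that half-space with $\mathbb B_r(u)\subseteq U$ contains a ball of radius $r/2$. This ball contains a ball $\mathbb B_{r/4}(w)$ on which $A_x$ equals a single $\ell\in\mathcal L(x)$. On $\mathbb B_{r/4}(w)$, condition (a) gives
$$\|J-\ell\|=\|A_u-A_x\|\le\tfrac c2(r^2+4r^2)=\tfrac52cr^2.$$
Comparing opposite boundary points yields $\|J'-\ell'\|\le10cr$. Since $\|u-w\|\le3r/4$, we also get $\|J(u)-\ell(u)\|\le10cr^2$. Theorem 1 with $N=2$ finishes the proof. ∎

In these two settings, the Newton method of Kojima and Shindo [4] and Qi [15] is therefore available. Let $\partial_Bq(x)$ be the set of limits of $q'(u)$ along points of differentiability $u\to x$.

**Corollary 1:** Let $X=Y=\mathbb R^n$. Suppose that $q$ has a Robinson PBA with boundedly many pieces, or a PBA with two pieces. Let $q(\bar x)=0$, and let every element of $\partial_Bq(\bar x)$ be invertible. Then

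$$x_{k+1}=x_k-G_k^{-1}q(x_k),\qquad G_k\in\partial_Bq(x_k),\tag{7}$$

converges quadratically to $\bar x$ from every sufficiently close starting point.

**Proof:** Near $\bar x$, the map $q$ is a selection of finitely many $C^{1,1}$ maps $g_i$. By Lemma 2 and passage to the limit, each $G\in\partial_Bq(x)$ equals $g_i'(x)$ for some $i$ with $g_i(x)=q(x)$. For $x$ close to $\bar x$, this forces $g_i(\bar x)=0$. Thus $\|q(x)-G(x-\bar x)\|\le C\|x-\bar x\|^2$. The inverses $G^{-1}$ exist and are uniformly bounded near $\bar x$, because $\partial_Bq$ is upper semicontinuous with compact values. ∎

The last theorem shows that both restrictions in Theorem 3 are needed. It also shows that the exponential growth in $N$ and the linear growth in $n$ in (4) are unavoidable.

**Theorem 4:**

(i) There is a Lipschitz function on an interval about $0$ that has a PBA with three pieces, but is not a selection of finitely many $C^1$ functions on any neighbourhood of $0$. The constants $c,\xi,\nu$ can be arbitrarily small.

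(ii) There is a Lipschitz function on $\ell_2$ that has a PBA with two pieces, but is not a selection of finitely many $C^1$ functions on any neighbourhood of $0$.

(iii) For $N\ge2$ and $n\ge1$, there is a Lipschitz function on $\mathbb R^n$ that has both a PBA with $N$ pieces and an $N$-fold Taylor expansion, and that needs at least $2^{N-2}(n+2)/3$ selection functions of class $C^1$ on every neighbourhood of $0$.

**Proof of (i):** For $j\ge3$, put $a_j=2^{-j}$ and $S_j=[a_j-a_j^2,a_j+a_j^2]$. Let $p$ be the odd continuous function on $[-\frac18,\frac18]$ that equals $a_j-u$ on $S_j$ and is affine between consecutive intervals $S_j$. Its slope between $S_{j+1}$ and $S_j$ is

$$\frac{5a_j}{2-5a_j}\le4a_j.\tag{8}$$

All its slopes lie in $[-1,\frac12]$, and $|p(u)|\le4u^2$.

Take $U=(-\frac1{16},\frac1{16})$. For positive $x\in U$, choose $j\ge4$ with $\frac34a_j\le x<\frac32a_j$, and write $a=a_j$. Let $A_x$ be the three-piece function that agrees with $p$ on $S_j$ and its two adjacent gaps, with the outer pieces extended affinely. Put $A_0=0$ and $A_{-x}(u)=-A_x(-u)$.

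For $x>0$, the functions $A_x$ and $p$ agree on $[\frac{33}{64}a,\frac74a]$. If $u$ lies outside this interval and $d=|u-x|$, then $a\le5d$, $|u|\le9d$ and $|u-a|\le4d$. Hence
$$|p(u)-A_x(u)|\le4u^2+a^2+8a|u-a|\le509d^2.$$
So (a) holds for all $x\in U$, and (b) holds with $2\xi=\frac32$. Multiplying $p$ and $A$ by a small positive number makes all the constants small.

Suppose that $p$ were a finite $C^1$ selection near $0$. By Lemma 2, one selection function $g$ would satisfy $g(a_j)=0$ and $g'(a_j)=-1$ for infinitely many $j$. The first equalities give $g'(0)=0$, while the second give $g'(0)=-1$. This is a contradiction.

**Proof of (ii) and (iii):** Call $f:X\to\mathbb R$ an *$N$-bump* if it is Lipschitz, has bounded support, and has uniformly Lipschitz $N$-piece models on $X$ that satisfy (a) and whose sets $\mathcal L(x)$ satisfy (2). Such models satisfy (b).

Let $\mu(f)$ be the least number of $C^1$ functions of which $f$ is a selection on some open set containing its support. Fix a smooth, compactly supported $\psi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$.

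*Step 1: If $\dim X\ge3k+2$, there is a $2$-bump with $\mu(f)\ge k+2$.*

Write $X=\mathbb R^{2k+1}\times\mathbb R^{k+1}\times X_0$. Regard $v\in\mathbb R^{k+1}$ as a polynomial of degree at most $k$, so that $v^2\in\mathbb R^{2k+1}$. On $S^k$, the map $v\mapsto v^2$ is an immersion that identifies exactly the antipodal points. Its image $\Sigma$ is therefore a compact smooth submanifold; this is Hopf's embedding of projective space.

In a tubular neighbourhood of $\Sigma$, write the point of $\Sigma$ nearest to $z$ as $v(z)^2$. The unit vector $v(z)$ is determined up to sign and has smooth local branches. Choose a smooth $\chi\ge0$, compactly supported in this neighbourhood and equal to $1$ on $\Sigma$. Define
$$f(z,y,w)=\chi(z)\,\psi(\|y\|^2+\|w\|^2)\,|\langle v(z),y\rangle|,$$
extended by zero.

Since $\operatorname{supp}\chi$ is compact, there is $r>0$ such that $f=|g_x|$ on each ball $\mathbb B_r(x)$, where the functions $g_x$ have uniformly bounded $C^2$ norms. Put $A_x=|T_xg_x|$ and $\mathcal L(x)=\{\pm T_xg_x\}$. For $\|u-x\|<r$, conditions (a) and (2) follow from Taylor's formula and Lemma 2. For $\|u-x\|\ge r$, they follow from the uniform bounds after enlarging the constants. So $f$ is a $2$-bump.

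Let $f$ be a selection of $C^1$ functions $g_1,\dots,g_M$ near its support. The sets
$$\{v\in S^k: g_i'(v^2,0,0)(0,v,0)=1\},\qquad 1\le i\le M,$$
are closed and contain no antipodal pair. They cover $S^k$, since $f(v^2,tv,0)=t$ for small $t\ge0$. The Lusternik–Schnirelmann theorem gives $M\ge k+2$.

Taking $k=\lfloor(n-2)/3\rfloor$, we obtain a $2$-bump on $\mathbb R^n$ with $\mu(f)\ge(n+2)/3$ for $n\ge2$. For $n=1$, use $\psi(u^2)|u|$.

*Step 2: Accumulating bumps at the origin.*

Fix a unit vector $e$. For $j\ge1$, put $r_j=4^{-j-1}$, and let $B_j$ be the open ball of radius $2r_j$ about $4^{-j}e$. These balls are disjoint, and lie in the unit ball and in the half-space $\langle e,u\rangle>0$.

Let $f_j$ be $N$-bumps. Translation, dilation and multiplication by a positive number do not change $\mu$. We may therefore assume that $f_j$ is supported in $\mathbb B_{r_j}(4^{-j}e)$, that $f_j$ and its models are $r_j$-Lipschitz, and that its constants in (a) and (2) are at most $1$. Then $|f_j|\le r_j^2$. For $x\notin B_j$ it follows that

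$$|f_j(u)|\le\|u-x\|^2,\qquad\|f_j'(u)\|\le\|u-x\|,\tag{9}$$

the second estimate holding wherever the derivative exists.

Put $F=\sum_jf_j$. At $x\in B_j$ use the model and affine maps of $f_j$, and at all other points use the zero model. Near each $u\ne0$ at most one summand is nonzero. Also, (9) with $x=0$ gives $T_0F=0$. Hence (9) shows that $F$ is an $N$-bump.

Every neighbourhood of $0$ contains all but finitely many $B_j$. Taking $2$-bumps on $\ell_2$ with $\mu(f_j)\ge j$ proves (ii). Taking copies of the bump on $\mathbb R^n$ from Step 1 proves (iii) for $N=2$.

*Step 3: One more affine piece doubles the number of smooth pieces.*

Build $F$ from copies of an $N$-bump $f$, and set
$$g(u)=\psi(\|u\|^2)\langle e,u\rangle,\qquad h=g+F,\qquad q(u)=\max\{h(u),h(-u)\}.$$
On the support of $f_j$ we have $g\ge3r_j>|f_j|$. Hence $q=h$ on the half-space $\langle e,u\rangle\ge0$.

Adding $T_xg$ to the model of $F$ at $x$ gives models $P_x$ that make $h$ an $N$-bump. The model $P_x$ has one piece when $\langle e,x\rangle\le0$. Therefore
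$$A_x(u)=\max\{P_x(u),P_{-x}(-u)\}$$
has at most $N+1$ pieces. These models are uniformly Lipschitz and satisfy (a) for $q$.

Wherever $q$ is differentiable, its tangent map is that of $h$ or of $h(-\,\cdot)$. This is clear off $e^\perp$. On $e^\perp$ it holds because $h$ is differentiable there and equals $q$ on a half-space. So (2) holds, and $q$ is an $(N+1)$-bump.

Suppose that $q$ is a selection of $C^1$ functions $g_1,\dots,g_M$ near $0$, and take $j$ large. Those $g_i$ that agree with $q$ on a nonempty open subset of $B_j$ suffice to represent $q$ on $B_j$, because the other coincidence sets are nowhere dense. Since $q=\langle e,\cdot\rangle+f_j$ on $B_j$, there are at least $\mu(f)$ such functions. Each satisfies $\|\nabla g_i-e\|\le r_j$ somewhere in $B_j$.

As there are only finitely many $g_i$, for large $j$ this forces $\nabla g_i(0)=e$. By symmetry, at least $\mu(f)$ further functions satisfy $\nabla g_i(0)=-e$. Thus $M\ge2\mu(f)$, and in particular $\mu(q)\ge2\mu(f)$. Applying this step $N-2$ times to the $2$-bump of Step 1 proves (iii). ∎

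## 4. Numerical Test

The following example shows that Corollary 1 also fails for PBAs with three pieces. The cycling mechanism is that of Kummer's example [16]. The additional feature is the three-piece PBA.

**Example 1:** Take $p$, $A_x$ and $U$ from the proof of Theorem 4(i). Consider (1) with
$$q(x)=x+\tfrac12p(x),\qquad Q(x)=\{0\},$$
and with the models $u+\frac12A_x(u)$. Then Algorithm 1 converges quadratically to $0$ from every $x_0\in U$ and for every $\eta\ge1$. Newton's method (7) cycles from starting points arbitrarily close to $0$.

**Solution:** All slopes of $q$ and of its models lie in $[\frac12,\frac54]$. Thus $0$ is the only solution, and every element of $\partial_Bq(0)$ is invertible. Nevertheless, $q(\pm a_j)=\pm a_j$ and $q'(\pm a_j)=\frac12$ for $j\ge5$. So (7) alternates between $a_j$ and $-a_j$.

For Algorithm 1, we may assume by symmetry that $x_k>0$. Let $a=a_j$ satisfy $\frac34a\le x_k<\frac32a$. By (8), the model to the left of $S_j$ is
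$$u+\frac12\Big(a^2+\frac{5a}{2-5a}(u-a+a^2)\Big).$$
The unique zero of the model lies on this piece, and
$$0<x_{k+1}=\frac{3a^2}{4-5a}\le\frac83x_k^2.$$
Table 1 evaluates these formulas for $x_0=2^{-5}$.

**Table 1:** Iterates for Example 1

| $k$ | Algorithm 1 | Newton's method |
|---|---|---|
| 0 | $3.1250\times10^{-2}$ | $0.03125$ |
| 1 | $7.6220\times10^{-4}$ | $-0.03125$ |
| 2 | $7.1613\times10^{-7}$ | $0.03125$ |
| 3 | $6.8212\times10^{-13}$ | $-0.03125$ |
| 4 | $6.2039\times10^{-25}$ | $0.03125$ |

## 5. Concluding Remarks

For $\mathbb R^m$-valued functions on open convex subsets of Hilbert spaces, a Robinson PBA with boundedly many affine pieces exists only if the function is piecewise $C^{1,1}$. The relaxed definition of [2] admits functions that are not even piecewise $C^1$. In finite dimensions, three affine pieces are necessary and sufficient for such a local failure, and in $\ell_2$ two suffice.

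The bounds in Theorems 1 and 4(iii) differ by a factor of at most $6(N-1)$. We have not determined the exact number of smooth pieces, and we do not claim that the bound in Theorem 2 is optimal.

## REFERENCES

1. Robinson, S.M., 1994, "Newton's method for a class of nonsmooth functions", Set-Valued Analysis, Vol. 2, pp. 291–305.

2. "Convergence analysis of generalized non-smooth equations using Gauss-type proximal point method", manuscript; see Definition 7 and Algorithm 2.

3. Scholtes, S., 2012, "Introduction to Piecewise Differentiable Equations", Springer, New York.

4. Kojima, M. & Shindo, S., 1986, "Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations", J. Oper. Res. Soc. Japan, Vol. 29, pp. 352–375.

5. Griewank, A., 2013, "On stable piecewise linearization and generalized algorithmic differentiation", Optim. Methods Softw., Vol. 28, pp. 1139–1178.

6. Radons, M., Lehmann, L., Streubel, T. & Griewank, A., 2018, "An open Newton method for piecewise smooth systems", arXiv:1808.00213.

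7. Wells, J.C., 1973, "Differentiable functions on Banach spaces with Lipschitz derivatives", J. Differential Geometry, Vol. 8, pp. 135–152.

8. Le Gruyer, E., 2009, "Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space", Geom. Funct. Anal., Vol. 19, pp. 1101–1118.

9. De Lellis, C. & Spadaro, E.N., 2011, "$Q$-valued functions revisited", Mem. Amer. Math. Soc., Vol. 211, No. 991.

10. de Bruijn, N.G. & Erdős, P., 1951, "A colour problem for infinite graphs and a problem in the theory of relations", Indag. Math., Vol. 13, pp. 371–373.

11. Matoušek, J., 2003, "Using the Borsuk–Ulam Theorem", Springer, Berlin.

12. Bonnet, É., Geniet, C., Kim, E.J., Thomassé, S. & Watrigant, R., 2021, "Twin-width III: Max independent set, min dominating set, and coloring", Proc. ICALP 2021.

13. Chan, T.M., 1998, "Approximate nearest neighbor queries revisited", Discrete Comput. Geom., Vol. 20, pp. 359–373.

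14. Shvartsman, P., 2008, "The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces", Trans. Amer. Math. Soc., Vol. 360, pp. 5529–5550.

15. Qi, L., 1993, "Convergence analysis of some algorithms for solving nonsmooth equations", Math. Oper. Res., Vol. 18, pp. 227–244.

16. Kummer, B., 1988, "Newton's method for non-differentiable functions", in Advances in Mathematical Optimization, Akademie-Verlag, Berlin, pp. 114–125.
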